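\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\Attn}{Attn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{Inertial Softmax Attention Can Blow Up\\ from Rest with Three Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention averages its values, so finitely many tokens cannot diverge at finite depth. We show that this property is lost in the geometric momentum dynamics behind SympFormer, where blow-up had been established for unnormalized linear attention. The model has one head, shared weights and no layer normalization. Its query--key matrix $A$ is symmetric and invertible, and $VA^{-1}$ is symmetric positive definite. If the value matrix $V$ has a negative eigenvalue and is not a multiple of the identity, then, under any continuous nonnegative damping, three tokens at rest can blow up in finite time. For large $R$, the shortest lifespan in a ball of radius $R$ lies between $c/R$ and $C\log R/R$. For vanishing damping, including Nesterov's, all solutions from rest are global if and only if all eigenvalues of $V$ are positive. In the positive case, $N$ tokens in a sufficiently large fixed ball can still reach norms of order $\sqrt{\log N}$ within a fixed depth, and this order is sharp. The corrected discrete layers inherit these effects as the step size tends to zero, while momentum layers without the correction obey a bound independent of $N$. The proofs minimize an action with a free initial point, and trace the growth to the origin leaving the convex hull of the other tokens.
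\end{abstract}

\section{Introduction}

This paper concerns the growth of token norms in softmax attention with inertia. A softmax head returns a convex combination of value vectors. In the usual continuous-depth model \cite{SABP,GLPR}, token norms therefore grow at most exponentially, at a rate independent of the number of tokens. The mean-field theory for compactly supported data rests on this bound \cite{GLPR,CACP}.

Stein, Maier, Li and Steidl \cite{SMLS}, continuing \cite{SLS}, introduce momentum geometrically. Under symmetry assumptions on the weights, softmax attention is a gradient flow for a metric in which the mass of a token is its softmax denominator. The damped Newton equation of this metric contains a connection term that is quadratic in the velocities. This \emph{geometric correction} distinguishes their SympFormer layers from Euclidean momentum layers such as those of \cite{ZPR}.

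For unnormalized linear attention, with commuting data at rest and bounded damping, they prove that blow-up occurs exactly when the value matrix has a positive eigenvalue. They also identify the blow-up time with a critical depth of the discrete layers. For softmax attention they derive the equations, but give no global theory of their solutions. We ask: \emph{Does the softmax normalization still prevent blow-up once the geometric correction is included?}

\paragraph{Main results.}
We work under the assumptions \eqref{eq:H} of \cite{SMLS}, with one head, shared weights, and no normalization or MLP layers. All tokens start at rest.

\medskip\noindent
\textbf{1. Blow-up with three tokens.}
Let the value matrix $V$ have a negative eigenvalue and not be a multiple of the identity. For every damping, every $N\ge3$ and every large $R$, some configuration of $N$ tokens in the ball of radius $R$ blows up by time $C\log R/R$. None does so before time $c/R$ (Theorem~\ref{thm:three}). For vanishing damping and arbitrary admissible $V$, global existence for all configurations is equivalent to positivity of the eigenvalues of $V$ (Corollary~\ref{cor:class}). The sign is opposite to the one for linear attention.

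\medskip\noindent
\textbf{2. Sharp growth with the context length.}
If all eigenvalues of $V$ are positive, solutions are global, but there is no bound uniform in $N$. Within any fixed time, the largest norm attainable from a sufficiently large fixed ball has exact order $\sqrt{\log N}$ (Theorem~\ref{thm:log}). This includes $A=V=I_d$.

\medskip\noindent
\textbf{3. A convex-hull criterion.}
Consider a token of negligible weight in a bounded context whose convex hull initially has the origin in its interior. No such token escapes while the origin remains interior, and some token has escaped by any time at which the origin is outside (Theorem~\ref{thm:probe}). For $V=A$ as in the first item, the criterion also applies to the causal version of the correction. It gives an open set of prefixes, each of which has a one-token continuation that blows up (Corollary~\ref{cor:causal}).

\medskip\noindent
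\textbf{4. A critical depth for corrected softmax layers.}
The blow-up time is a critical effective depth for both corrected discretizations of \cite{SMLS}. Their momentum-only control is bounded at every fixed effective depth, uniformly in $N$ (Corollary~\ref{cor:layers}).

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:probe} treats one token in a given context, and Section~\ref{sec:finite} treats the coupled system. Section~\ref{sec:layers} passes to discrete layers. Earlier work and the remaining questions are discussed in Section~\ref{sec:related}. The proofs occupy Appendices~\ref{app:model}--\ref{app:layers}.

\section{Inertial Softmax Attention as a Dynamical System}\label{sec:model}

We first write the particle system of \cite[Sec.~6.3]{SMLS} in coordinates that display its variational structure. Throughout,
\begin{equation}\label{eq:H}
A=A^\top\in\R^{d\times d}\text{ is invertible},\qquad
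B\coloneqq VA^{-1}=B^\top\succ0,\qquad
\alpha\in C([0,\infty);[0,\infty)).
\end{equation}
Here $\alpha$ is the damping. Constants may depend on $A$, $V$ and $\alpha$.

\paragraph{Particle dynamics.}
The substitution $x_i=B^{-1/2}X_i$ replaces $B$ by $I_d$, and replaces both $A$ and $V$ by $B^{1/2}AB^{1/2}=B^{-1/2}VB^{1/2}$. It preserves the eigenvalues of $V$. We use these coordinates from now on, so that $V=A$. For $\X=(x_1,\dots,x_N)$, put
\[
M_{ij}\coloneqq e^{x_i^\top Ax_j},\qquad z_i\coloneqq\sum_jM_{ij},\qquad P_{ij}\coloneqq M_{ij}/z_i.
\]
The damped Newton equation for the metric $\frac1N\sum_iz_i|u_i|^2$ and the energy $-\frac1{2N}\sum_iz_i$ is
\begin{equation}\label{eq:N}
\ddot\X+\alpha\dot\X=\Attn(\X)-\Gamma_\X(\dot\X,\dot\X),\qquad \dot\X(0)=0,
\end{equation}
where $\Attn(\X)_i=\sum_jP_{ij}Ax_j$ and the geometric correction is
\[
\Gamma_\X(\bU,\bU)_i=\sum_jP_{ij}\Big[(u_i^\top Ax_j+x_i^\top Au_j)u_i-\tfrac12(|u_i|^2+|u_j|^2)Ax_j\Big].
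\]
We write $[0,T_{\max})$ for the maximal interval of existence. Tokens that start in an $A$-invariant subspace remain in it.

\paragraph{The action.}
With $a(t)\coloneqq\exp\int_0^t\alpha\ge1$, the differential equation in \eqref{eq:N} becomes
\begin{equation}\label{eq:mom}
\frac{\dd}{\dd t}\big(az_i\dot x_i\big)=a\sum_jM_{ij}\Big(1+\frac{|\dot x_i|^2+|\dot x_j|^2}2\Big)Ax_j .
\end{equation}
This is the Euler--Lagrange equation of the positive functional
\begin{equation}\label{eq:I}
I(\X)\coloneqq\frac12\int_0^Ta\sum_iz_i\,(1+|\dot x_i|^2)\dd t .
\end{equation}
The condition $\dot\X(0)=0$ is the natural boundary condition when $\X(0)$ is left free.

\begin{lemma}[Basic bounds]\label{lem:basic}
Every solution of \eqref{eq:N} has the following properties.
\begin{enumerate}
\item (Energy and continuation) We have $\sum_iz_i|\dot x_i|^2\le\sum_iz_i$. If $T_{\max}<\infty$, then $\max_i|x_i(t)|\to\infty$ as $t\uparrow T_{\max}$.
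\item (Short times) Let $c_*\coloneqq\min\{1,1/(9\|A\|)\}$. If $R\ge1$ and $\max_i|x_i(0)|\le R$, then $T_{\max}>c_*/R$, and $|x_i|\le2R$, $|\dot x_i|\le1$ on $[0,c_*/R]$.
\end{enumerate}
\end{lemma}

\begin{remark}[The role of the initial velocity]
Blow-up is easy to produce with a large initial velocity. For $N=d=1$, $A=-1$ and $\alpha=0$, the quantity $e^{-x^2}(\dot x^2-1)$ is conserved, so any speed above one leads to escape. From rest, Lemma~\ref{lem:basic} bounds the mass-weighted mean square speed by one. In particular, a single token never blows up.
\end{remark}

\section{Escape of a Token in a Given Context}\label{sec:probe}

This section isolates the mechanism by letting one token move among others that do not react to it. The proofs are in Appendix~\ref{app:probe}.

\paragraph{Contexts and probes.}
A \emph{context} is a map $Y\colon[0,T]\times\Omega\to\R^d$, $(t,\omega)\mapsto y_\omega(t)$, with $Y$ and $\dot Y$ continuous. Here $\Omega$ is a nonempty compact metric space carrying a finite Borel measure $\mu$ of full support. For finitely many tokens, $\mu$ is the counting measure. Given a self-weight $m\ge0$, define $K_t\coloneqq\conv\{y_\omega(t):\omega\in\Omega\}$ and
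\begin{align*}
Z_t(x)&\coloneqq\int e^{x^\top Ay_\omega(t)}\dd\mu+me^{x^\top Ax},\\
\Psi_t(x)&\coloneqq\int e^{x^\top Ay_\omega(t)}\big(1+\tfrac12|\dot y_\omega(t)|^2\big)\dd\mu+\tfrac m2e^{x^\top Ax}.
\end{align*}
A \emph{probe} is a maximal solution, with $\dot x(0)=0$, of the Euler--Lagrange equation in $x$ of
\begin{equation}\label{eq:J}
J(Y,x)\coloneqq\int_0^Ta\Big[\tfrac12Z_t(x)|\dot x|^2+\Psi_t(x)\Big]\dd t
\ \ge\ \frac12\int_0^TZ_t(x)(1+|\dot x|^2)\dd t .
\end{equation}
It \emph{escapes by time $T$} if it is unbounded on its interval of existence in $[0,T]$. For $m=0$, probes are the characteristics of
\[
\partial_t\Phi+\alpha\Phi+\frac{|\nabla\Phi|^2}{2Z_t}=\Psi_t,\qquad\Phi_0=0,
\]
which is the potential equation in the accelerated softmax PDE of \cite[Sec.~6.2]{SMLS}.

\begin{theorem}[Convex-hull criterion]\label{thm:probe}
Let $Y$ be a context on $[0,T]$ with $0\in\inte K_0$.
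\begin{enumerate}
\item (No escape) If $0\in\inte K_t$ for all $t\le T$, every probe exists on $[0,T]$.
\item (Escape) Suppose that a unit vector $v$ satisfies $v^\top Ay<0$ for all $y\in K_T$, and that $m=0$ or $v^\top Av<0$. Then some probe escapes by time $T$.
\end{enumerate}
\end{theorem}

For $m=0$, the hypothesis of the second item says exactly that $0\notin K_T$. The mass $Z_T$ then decays exponentially along the ray through $v$, so infinity can be reached with finite action. Near time zero the mass grows exponentially in all directions, which keeps the starting point of such a path bounded.

\begin{example}[An open set of contexts]\label{ex:open}
Let $k\ge d+1$, and let $v$ be a unit vector that is not an eigenvector of $A$ with negative eigenvalue. Then $A^2v$ is not a negative multiple of $Av$, so some $b$ satisfies $v^\top Ab<0$ and $v^\top A^2b<0$. Solve \eqref{eq:N} for $k$ tokens starting at $(b,0,\dots,0)$. For $j\ge2$ we have $\ddot y_j(0)=Ab/k$. Hence, for every small $T>0$,
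\[
v^\top Ay_j(T)<0\qquad(1\le j\le k).
\]
Now take a basis $f_1,\dots,f_d$ with sum $-b$, and move the initial positions of tokens $2,\dots,d+1$ to $\varepsilon f_1,\dots,\varepsilon f_d$. Then $0\in\inte K_0$, and the displayed inequalities survive for small $\varepsilon>0$. Both properties are open in the initial data.
\end{example}

\paragraph{Repeated tokens.}
In \eqref{eq:N}, repeat each of $y_1,\dots,y_k$ exactly $n$ times and a further token $x$ exactly $\nu$ times. Put $m=\nu/n$. After division by $n$, the system \eqref{eq:mom} is the system for the $k+1$ tokens $y_1,\dots,y_k,x$, with the summand belonging to $x$ multiplied by $m$ in every sum, including $z_i$. Differentiation shows that these are the Euler--Lagrange equations of
\begin{equation}\label{eq:split}
I(Y)+mJ(Y,x).
\end{equation}
The weighted system depends smoothly on $m\ge0$. At $m=0$ it consists of \eqref{eq:N} for $Y$ and the probe equation for $x$.

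\begin{cor}[Long contexts]\label{cor:long}
Let $Y$ be a $k$-token solution of \eqref{eq:N} on $[0,T]$ with $0\in\inte K_0$ and $0\notin K_T$. There is $x_0\in\R^d$ with the following property. Repeat $Y(0)$ exactly $n$ times, add one token at $x_0$, and solve \eqref{eq:N}. Let $x^n$ be the added token, and let $\rho^n_t$ and $\rho_t$ be the empirical measures of this solution and of $Y$. Then, as $n\to\infty$,
\[
\sup_t|x^n(t)|\to\infty,\qquad \sup_t\frac{W_2(\rho^n_t,\rho_t)}{W_2(\rho^n_0,\rho_0)}\to\infty,
\]
where $t$ ranges over the times in $[0,T]$ at which the solution exists.
\end{cor}

By Example~\ref{ex:open}, such contexts exist whenever $A$ is not a negative multiple of the identity. For these matrices, the Lipschitz stability estimate in $W_2$ for first-order attention \cite{GLPR,CACP}, whose constant depends on the data only through their radius, does not extend to \eqref{eq:N}.

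\paragraph{Causal attention.}
The decoder models of \cite[Sec.~8.3]{SMLS} use a causal proxy for $\Gamma$. For one head with $V=A$, the resulting continuous-depth system is \eqref{eq:N} with every sum, including $z_i$, restricted to $j\le i$. Its last token is exactly a probe with $m=1$ in the context formed by its predecessors.

\begin{cor}[Causal blow-up]\label{cor:causal}
Let $V=A$ have a negative eigenvalue and not be a multiple of the identity, and let $k\ge d+1$. For every $T>0$ there is a nonempty open set of $k$-token prefixes, each of which can be extended by one token so that the causal solution from rest blows up by time $T$.
\end{cor}

\section{Finitely Many Tokens: Blow-Up and Growth}\label{sec:finite}

We return to the unmasked system, in which an escaping token acts back on its context. We control this reaction by choosing a context that locally minimizes $I$, and then minimizing \eqref{eq:split} in both variables. The proofs are in Appendix~\ref{app:finite}.

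\paragraph{Finite-time blow-up.}
Let $\mathcal T_N(R)$ be the infimum of $T_{\max}$ over all $N$-token solutions of \eqref{eq:N} with $\max_i|x_i(0)|\le R$.

\begin{theorem}[Blow-up with three tokens]\label{thm:three}
Assume \eqref{eq:H}. Suppose that $V$ has a negative eigenvalue and is not a multiple of the identity. There are $C,R_0<\infty$ such that
\[
\frac{c_*}{R}\le\mathcal T_N(R)\le\frac{C\log R}{R}\qquad\text{for all }N\ge3\text{ and }R\ge R_0 .
\]
\end{theorem}

\begin{remark}[The configuration]
For a large scale $S$ and a suitable vector $f$, two tokens lie near $Sf$ and $-2Sf$. The segment between them sweeps across the origin in a time of order $1/S$. Deflecting them by $S^{-2}$ costs an action exponential in $S^2$, whereas a third token can reach infinity with action $O(S^3)$. Up to the logarithm, the lifespan has the same scaling in the size of the data as the undamped blow-up time of linear attention in \cite[Sec.~7.2]{SMLS}.
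\end{remark}

Negative multiples of the identity require a different context, for which we impose a condition on the damping.

\begin{theorem}[Scalar value matrices]\label{thm:scalar}
Assume \eqref{eq:H}, $V=-\lambda I_d$ with $\lambda>0$, and $\limsup_{t\to\infty}\alpha(t)<2\sqrt\lambda$. For every sufficiently large $N$, some solution of \eqref{eq:N} has $T_{\max}<\infty$.
\end{theorem}

\paragraph{Global existence and dependence on the context length.}
If all eigenvalues of $V$ are positive, then $A\succ0$, and we write $|x|_A\coloneqq(x^\top Ax)^{1/2}$.

\begin{theorem}[Sharp order of token growth]\label{thm:log}
Assume \eqref{eq:H}, and let all eigenvalues of $V$ be positive.
\begin{enumerate}
\item (Upper bound) Every solution of \eqref{eq:N} is global. If $\max_i|x_i(0)|_A\le R$, then
\[
\max_i|x_i(t)|_A\le\sqrt{R^2+2\log N}+\sqrt{\lambda_{\max}(V)}\;t .
\]
\item (Lower bound) For every $T>0$ there are $R,C,N_0<\infty$ such that, for each $N\ge N_0$, some solution with $\max_i|x_i(0)|_A\le R$ satisfies
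\[
\max_{t\le T}\max_i|x_i(t)|_A\ge\sqrt{\log N}-C .
\]
\end{enumerate}
\end{theorem}

The three theorems combine to the following criterion. It covers every admissible $V$ for the Nesterov schedules $\alpha(t)=r/(t_0+t)$ with $r\ge0$ and $t_0>0$.

\begin{cor}[Spectral criterion]\label{cor:class}
Assume \eqref{eq:H}. Suppose that $\alpha(t)\to0$, or that $V$ is not a negative multiple of the identity. Then all solutions of \eqref{eq:N}, for all $N$, are global if and only if all eigenvalues of $V$ are positive.
\end{cor}

\section{Discrete Layers and Effective Depth}\label{sec:layers}

We now transfer these results to the fixed-step schemes of \cite[Sec.~8.1]{SMLS}, written in terms of the velocity $\bU$. At layer $l$ with step size $h$, put $\widetilde\bU\coloneqq(1-h\alpha(lh))\bU+h\Attn(\X)$. The coordinate scheme and the retraction scheme are
\begin{align}
\bU^+&=\widetilde\bU-h\Gamma_\X(\bU,\bU),&\X^+&=\X+h\bU^+,\label{eq:coord}\\
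\bU^+&=\widetilde\bU-h\Gamma_\X(\widetilde\bU,\widetilde\bU),&\X^+&=\X+h\widetilde\bU-\tfrac{h^2}2\Gamma_\X(\widetilde\bU,\widetilde\bU).\label{eq:retr}
\end{align}
Deleting $\Gamma$ from either gives the \emph{momentum-only control}. Fix an input $\X(0)$ and start with $\bU=0$. Let $B_L(T)$ be the largest token norm in layers $0,\dots,L$ when $h=T/L$.

\begin{cor}[Critical effective depth]\label{cor:layers}
Let $T_{\max}$ be the lifespan of \eqref{eq:N} for the same input.
\begin{enumerate}
\item For \eqref{eq:coord} and \eqref{eq:retr}, $\lim_{L\to\infty}B_L(T)$ equals $\max_{t\le T}\max_i|x_i(t)|$ if $T<T_{\max}$, and is infinite if $T\ge T_{\max}$.
\item For the momentum-only control, $B_L(T)\le e^{(1+\|A\|)T}\max_i|x_i(0)|$ whenever $h\max_{[0,T]}\alpha\le2$.
\end{enumerate}
\end{cor}

Thus the geometric correction is responsible both for the finite critical depth in Theorem~\ref{thm:three} and for the dependence on $N$ in Theorem~\ref{thm:log}.

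\section{Related results}\label{sec:related}

\emph{Blow-up in attention dynamics.}
The closest results are the blow-up and effective-depth theorems for inertial linear attention in \cite[Secs.~7.2--7.3]{SMLS}. They use a closed system for the second moment, which is not available for \eqref{eq:N}. The first item of Corollary~\ref{cor:layers} follows their passage from continuous to discrete depth. Castin, Ablin, Carrillo and Peyr\'e \cite{CACP} show that Gaussian solutions of the first-order softmax PDE can blow up; see \cite{AJZ} for further work on Gaussian dynamics. That effect requires unbounded support. Bethencourt de Le\'on and Holm \cite{BH} prove global well-posedness for different Hamiltonian models, in which the attention weights relax dynamically. We know of no earlier example of blow-up from rest for \eqref{eq:N}, and of no earlier lower bound for its token norms that grows with $N$.

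\emph{Variational methods in mechanics.}
Encoding damping by a time-dependent weight in the action is classical; see \cite{WWJ} for accelerated flows. Two ideas in our proofs come from celestial mechanics. Minimization with a free end produces orbits that start at rest, as in Moeckel, Montgomery and Venturelli \cite{MMV}. Limits of minimizers whose endpoints tend to infinity produce unbounded motions, as in Maderna and Venturelli \cite{MV}. Here the time interval stays fixed, and the moving context makes infinity expensive at one end and cheap at the other. The upper bound in Theorem~\ref{thm:log} is an energy comparison in the spirit of \cite{WM}.

\emph{Scope and remaining questions.}
We prove that singular inputs exist, and do not claim that they have positive measure. By continuous dependence, every prescribed norm is exceeded on an open set of inputs near a singular one. The results do not cover the trained SympFormer architectures, which normalize positions and velocities. Nor do they assert blow-up for the strictly positive densities in the regular calculus of \cite{SMLS}. We leave open the case $N=2$ and the case $V=-\lambda I_d$ with stronger damping. We also do not know whether the logarithm in Theorem~\ref{thm:three} is needed, or where in $[1,\sqrt2]$ the optimal constant in Theorem~\ref{thm:log} lies.

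\begin{thebibliography}{99}
\bibitem{AJZ} A.~Alcalde, Z.~Ji, and E.~Zuazua. Reachability and asymptotics of Gaussian Transformer dynamics. arXiv:2606.07600, 2026.
\bibitem{BH} A.~Bethencourt de Le\'on and D.~D. Holm. A geometric theory for nonequilibrium Transformer dynamics. arXiv:2611.10691, 2026.
\bibitem{CACP} V.~Castin, P.~Ablin, J.~A. Carrillo, and G.~Peyr\'e. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322, 2025.
\bibitem{GLPR} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. The emergence of clusters in self-attention dynamics. \emph{NeurIPS}, 2023.
\bibitem{MV} E.~Maderna and A.~Venturelli. Viscosity solutions and hyperbolic motions: a new PDE method for the $N$-body problem. \emph{Ann. of Math.}, 192, 2020.
\bibitem{MMV} R.~Moeckel, R.~Montgomery, and A.~Venturelli. From brake to syzygy. \emph{Arch. Ration. Mech. Anal.}, 204, 2012.
\bibitem{SABP} M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. \emph{AISTATS}, 2022.
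\bibitem{SLS} V.~Stein, W.~Li, and G.~Steidl. SympFormer: Accelerated attention blocks via inertial dynamics on density manifolds. arXiv:2603.16535, 2026.
\bibitem{SMLS} V.~Stein, L.~Maier, W.~Li, and G.~Steidl. SympFormer: Inertial attention blocks from damped Hamiltonian dynamics on spaces of probability measures. arXiv:2610.31600, 2026.
\bibitem{WM} A.~Weinstein and J.~Marsden. A comparison theorem for Hamiltonian vector fields. \emph{Proc. Amer. Math. Soc.}, 26, 1970.
\bibitem{WWJ} A.~Wibisono, A.~C. Wilson, and M.~I. Jordan. A variational perspective on accelerated methods in optimization. \emph{Proc. Natl. Acad. Sci. USA}, 113, 2016.
\bibitem{ZPR} A.~Zimin, Y.~Polyanskiy, and P.~Rigollet. YuriiFormer: A suite of Nesterov-accelerated Transformers. arXiv:2601.23236, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
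1. Put $\mathcal K=\sum_iz_i|\dot x_i|^2$ and $\mathcal U=\sum_iz_i$. The energy balance of the damped Newton equation is $\frac{\dd}{\dd t}(\mathcal K-\mathcal U)=-2\alpha\mathcal K$. Since $\mathcal K(0)=0$, we get $\mathcal K\le\mathcal U$. Suppose that the positions are bounded along a sequence $t_n\uparrow T_{\max}<\infty$. At these times the $z_i$ are bounded above and away from zero, so the velocities are bounded too. Local existence from these states extends the solution beyond $T_{\max}$, a contradiction.

2. As long as $t\le c_*/R$ and all speeds are at most one, we have $|x_i|\le2R$, and the $i$th component of the right-hand side of \eqref{eq:N} has norm at most $8R\|A\|$. Since $\alpha\ge0$, it follows that $|\dot x_i|\le8R\|A\|t\le8/9$. A continuity argument finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:probe}}\label{app:probe}

\paragraph{The direct method.}
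All our Lagrangians have the form $\mathcal L=\frac12\dot q^\top G(t,q)\dot q+\Psi(t,q)$, where $G\succ0$ and $\Psi\ge0$ are continuous together with their derivatives in $q$. We use two standard facts.

First, on a set of $H^1$ paths that is bounded and relatively closed in the uniform norm, the action has uniformly compact sublevel sets. Indeed, it controls the $H^1$ norm there and is weakly lower semicontinuous. It therefore attains its minimum if the set is nonempty.

Second, suppose that an $H^1$ path is stationary under all smooth variations with compact support in $[0,t_1)$, which need not vanish at $0$. Then $G\dot q=\int_0^t\partial_q\mathcal L$ on $[0,t_1)$. Hence $\dot q$ is continuous, $\dot q(0)=0$, and the Euler--Lagrange equation holds classically on this interval.

\begin{lemma}[A path of bounded action]\label{lem:exit}
Let $Y$ be a context with $|\dot y_\omega|\le w$. Suppose that $|v|=1$, $\delta>0$, $0<\sigma\le T$, and $v^\top Ay_\omega(t)\le-\delta$ for all $\omega$ and all $t\in[T-\sigma,T]$. Let $\ell>0$ and
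\[
\Lambda\ge\mu(\Omega)+m\max_{0\le s\le\ell}\exp(s^2v^\top Av+\delta s).
\]
Then there is a Lipschitz path $\bar x$ in $\R v$ with $|\bar x|\le\ell$, $\bar x(T)=\ell v$, and
\[
J(Y,\bar x)\le a(T)\Lambda\Big(T(1+w^2)+\frac2{\delta^2\sigma}\Big).
\]
If $m=0$ or $v^\top Av<0$, then $\Lambda$ can be chosen independently of $\ell$.
\end{lemma}

\begin{proof}
Take $\bar x=s(t)v$, where $s=0$ on $[0,T-\sigma]$ and $e^{-\delta s/2}$ decreases affinely from $1$ to $e^{-\delta\ell/2}$ on $[T-\sigma,T]$. Along this path, $Z\le\Lambda e^{-\delta s}$ and $\Psi\le(1+w^2)Z$. On the last interval, $e^{-\delta s}\dot s^2\le4/(\delta\sigma)^2$. Integration gives the bound.
\end{proof}

\begin{lemma}[Control of the initial point]\label{lem:start}
Let $c,\delta>0$ and $0<t_0\le T$. If $x\in H^1$ satisfies $Z_t(x(t))\ge ce^{\delta|x(t)|}$ on $[0,t_0]$, then
\[
e^{\delta|x(0)|}\le c^{-1}(2/t_0+\delta)\,J(Y,x).
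\]
This also holds for finite contexts that are only of class $H^1$.
\end{lemma}

\begin{proof}
For $g=e^{\delta|x|}$, the inequality in \eqref{eq:J} gives $\int_0^{t_0}g\le2J/c$ and $\int_0^{t_0}|\dot g|\le\delta\int_0^{t_0}g|\dot x|\le\delta J/c$. Now use $g(0)\le t_0^{-1}\int_0^{t_0}g+\int_0^{t_0}|\dot g|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:probe}}]
The probe equation is
\[
\frac{\dd}{\dd t}(Z\dot x)=-\alpha Z\dot x+\tfrac12|\dot x|^2\nabla Z+\nabla\Psi .
\]
Its coefficients are continuous in time and locally Lipschitz in the state, uniformly in time. They satisfy $|\partial_tZ|+|\nabla Z|+|\nabla\Psi|\le C(1+|x|)Z$. Thus $\mathcal G\coloneqq Z_t(x)(1+|\dot x|^2)$ obeys
\begin{equation}\label{eq:G}
\dot{\mathcal G}=(1-|\dot x|^2)\partial_tZ+\dot x\cdot(\nabla Z+2\nabla\Psi)-2\alpha Z|\dot x|^2\le C'(1+|x|)\mathcal G .
\end{equation}
In particular, a bounded probe has bounded velocity and exists on $[0,T]$.

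If $0\in\inte K_t$, then $g(t,\theta)\coloneqq\int(\theta^\top Ay_\omega(t))_+\dd\mu$ is positive for every unit vector $\theta$. Suppose that $g>0$ on $[0,t_0]\times\mathbb S^{d-1}$. By compactness, $g\ge2\delta\mu(\Omega)$ there for some $\delta>0$. Since the integrand is bounded, $\mu\{\omega:\theta^\top Ay_\omega(t)\ge\delta\}\ge c>0$ uniformly. Therefore
\begin{equation}\label{eq:coer}
Z_t(x)\ge ce^{\delta|x|}\qquad(0\le t\le t_0,\ x\in\R^d).
\end{equation}

1. Here \eqref{eq:coer} holds with $t_0=T$, so $\delta|x|\le\log(\mathcal G/c)$. By \eqref{eq:G} and Gronwall's inequality, $\log(\mathcal G/c)$ is bounded, and hence so is $x$.

2. By continuity of $g$, \eqref{eq:coer} holds for some $t_0>0$. For $\ell>0$, let $x_\ell$ minimize $J(Y,\cdot)$ among $H^1$ paths with $|x|\le\ell$ and $x(T)=\ell v$. Lemma~\ref{lem:exit} bounds the minimum independently of $\ell$. Lemma~\ref{lem:start} then does the same for $|x_\ell(0)|$. For large $\ell$, the constraint is inactive until the first time $t_\ell\in(0,T]$ at which $|x_\ell|=\ell$. Thus $x_\ell$ agrees with a probe on $[0,t_\ell)$.

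Let $x_0$ be a limit point of $x_\ell(0)$ as $\ell\to\infty$. If the probe from $x_0$ existed on $[0,T]$, all probes starting nearby would be uniformly bounded on $[0,T]$. This contradicts $|x_\ell(t_\ell)|=\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:long}}]
Let $x$ be an escaping probe for $m=0$, and put $x_0=x(0)$. Continuous dependence on $m=1/n$ gives $x^n(t)\to x(t)$ at each time before the escape. This proves the first limit. With $N=kn+1$, the second follows from
\[
N\,W_2^2(\rho^n_0,\rho_0)\le\max_j|x_0-y_j(0)|^2,\qquad
N\,W_2^2(\rho^n_t,\rho_t)\ge\operatorname{dist}(x^n(t),K_t)^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:causal}}]
We may decrease $T$. The eigenspaces of $A$ are proper subspaces, so the nonempty open cone $\{v^\top Av<0\}$ contains a unit vector $v$ that is not an eigenvector. Example~\ref{ex:open} applies to the causal system, with $\ddot y_j(0)=Ab/j$ in place of $Ab/k$. Now use Theorem~\ref{thm:probe} with $m=1$.
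\end{proof}

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\subsection{Joint Minimization}

Fix an $A$-invariant subspace $E$. Let $\cO\subset C([0,T];E^k)$ be bounded and open, and let $\bar Y\in\cO\cap H^1$. Put $\cH\coloneqq\{Y\in H^1([0,T];E^k):Y(T)=\bar Y(T)\}$. We call $(\bar Y,\cO)$ a \emph{well of depth} $D>0$ if
\[
I\ge I(\bar Y)\ \text{ on }\cH\cap\cO,\qquad I\ge I(\bar Y)+D\ \text{ on }\cH\cap\partial\cO .
\]
For a unit vector $v\in E$, let $\mathcal X_\ell\coloneqq\{x\in H^1([0,T];E):|x|\le\ell,\ x(T)=\ell v\}$.

\begin{lemma}[Control of the reaction]\label{lem:joint}
Let $(\bar Y,\cO)$ be a well of depth $D$, and let $m=\nu/n$ with positive integers $n,\nu$. Suppose that $J(\bar Y,\bar x)\le J_*<D/m$ for some $\bar x\in\mathcal X_\ell$. Then there are $Y\in\cH\cap\cO$ and a minimizer $x$ of $J(Y,\cdot)$ on $\mathcal X_\ell$ such that
\[
I(Y)\le I(\bar Y)+D,\qquad J(Y,x)\le J_* .
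\]
If $|x(0)|<\ell$, then $n$ copies of $Y$ and $\nu$ copies of $x$ solve \eqref{eq:N} until $|x|$ first equals $\ell$.
\end{lemma}

\begin{proof}
Let $(Y,x)$ minimize \eqref{eq:split} on $(\cH\cap\overline\cO)\times\mathcal X_\ell$. Then
\[
I(Y)+mJ(Y,x)\le I(\bar Y)+mJ_*<I(\bar Y)+D .
\]
Since $J\ge0$, this bounds $I(Y)$ and excludes $Y\in\partial\cO$. Since $I(Y)\ge I(\bar Y)$, it also gives $J(Y,x)\le J_*$. No constraint is active before $|x|$ reaches $\ell$. The Euler--Lagrange equations in $E$ and the natural boundary condition therefore hold up to that time. The components of \eqref{eq:mom} orthogonal to $E$ vanish identically.
\end{proof}

We will combine this lemma with the following consequence of continuous dependence.

\begin{quote}
$(*)$ Fix $N$ and $T$. If solutions of \eqref{eq:N} with initial data in a compact set attain arbitrarily large norms by time $T$, then some datum in that set has $T_{\max}\le T$.
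\end{quote}

\begin{lemma}[Short solutions lie in wells]\label{lem:well}
There are $\tau_0\in(0,c_*]$ and $c_0>0$, depending only on $A$ and $\alpha$, with the following property. Let $R\ge1$, $0<T\le\tau_0/R$ and $0<r\le1/R$. Let $\bar Y$ solve \eqref{eq:N} in $E^k$ with $\max_j|\bar y_j(0)|\le R$. Then $\bar Y$ and $\cO=\{Y:\max_j\|y_j-\bar y_j\|_\infty<r\}$ form a well of depth
\[
D=c_0\,r^2\,T^{-1}\min_j\bar z_j(0).
\]
\end{lemma}

\begin{proof}
Bars denote quantities evaluated along $\bar Y$. By Lemma~\ref{lem:basic}, $|\bar y_j|\le2R$ and $|\dot{\bar y}_j|\le1$. Each score changes by at most $4R\|A\|T\le1$, and $T\le1$. Hence $a(t)\bar z_j(t)$ is comparable to $\bar z_j(0)$, with constants depending only on $\alpha$.

Let $H\in H^1$ satisfy $H(T)=0$ and $\max_j\|H_j\|_\infty\le1/R$. Put
\[
\Delta'_{ij}=H_i^\top A\bar y_j+\bar y_i^\top AH_j,\qquad \Delta_{ij}=\Delta'_{ij}+H_i^\top AH_j .
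\]
Then $|\Delta_{ij}|\le CR(|H_i|+|H_j|)\le2C$. The first variation of $I$ at $\bar Y$ in the direction $H$ vanishes, because $\dot{\bar Y}(0)=0$ and $H(T)=0$. Subtracting it gives
\[
I(\bar Y+H)-I(\bar Y)=\frac12\int_0^Ta\sum_{i,j}\bar M_{ij}\mathcal R_{ij}\dd t,
\]
where
\[
\mathcal R_{ij}=e^{\Delta_{ij}}|\dot H_i|^2+2(e^{\Delta_{ij}}-1)\,\dot{\bar y}_i\cdot\dot H_i+(e^{\Delta_{ij}}-1-\Delta'_{ij})(1+|\dot{\bar y}_i|^2).
\]
Young's inequality yields $\mathcal R_{ij}\ge c|\dot H_i|^2-CR^2(|H_i|^2+|H_j|^2)$. Using the symmetry of $\bar M$ and the bound $\|H_i\|_\infty^2\le T\int_0^T|\dot H_i|^2$, we obtain
\[
I(\bar Y+H)-I(\bar Y)\ge\Big(\frac{c'}T-C'R^2T\Big)\sum_i\bar z_i(0)\|H_i\|_\infty^2 .
\]
Choose $\tau_0$ with $C'\tau_0^2\le c'/2$, and put $c_0=c'/2$.
\end{proof}

\subsection{Blow-Up with Three Tokens}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:three}}]
The lower bound is Lemma~\ref{lem:basic}. For the upper bound, write $N=2n+\nu$ with $n\ge1$ and $\nu\in\{1,2\}$. We use $k=2$ and $m=\nu/n\le2$. No constant below depends on $m$ or $\ell$.

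\medskip\noindent\underline{Step 1: an invariant plane.}
Let $E$ be spanned by an eigenvector of $A$ with negative eigenvalue and an eigenvector with a different eigenvalue. Choose a unit vector $v\in E$ that is not an eigenvector and has $\gamma\coloneqq-v^\top Av>0$. Choose $f\in E$ with $v^\top Af=0$ and $|Af|=1$. Then $v,f$ is a basis of $E$, and $q\coloneqq f^\top Af\ne0$ because $A$ is invertible on $E$. Write
\[
Af=\beta v+\beta'f .
\]
We have $\beta\ne0$. Otherwise $f$ would be an eigenvector orthogonal to $v$, and $v$ would be an eigenvector too.

\medskip\noindent\underline{Step 2: the context.}
Let $(\kappa_1,\kappa_2)=(1,-2)$. For a small $\varepsilon>0$, fixed in Step~4, and a large $S$, let $\bar Y$ be the two-token solution of \eqref{eq:N} with
\[
\bar y_j(0)=\kappa_jSf-\varepsilon S^{-1}v .
\]
All error terms below refer to $S\to\infty$ with $\varepsilon$ fixed.

Write $\bar y_j(t)=\kappa_jSf+S^{-1}\eta_j(\tau)$ with $\tau=St$. For bounded $\eta$, the scores are $\kappa_i\kappa_jqS^2+O(1)$. Thus $P_{i\pi(i)}\to1$, where $\pi(i)=i$ if $q>0$ and $\pi(i)=3-i$ if $q<0$. The vector field governing $(\eta,\eta')$ converges locally uniformly to that of
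\[
\eta_i''=\kappa_j\Big(1+\frac{|\eta_i'|^2+|\eta_j'|^2}2\Big)Af-\big((\kappa_j\eta_i'+\kappa_i\eta_j')\cdot Af\big)\eta_i',\qquad j=\pi(i).
\]
The solution of this smooth limit system with our initial data is $\eta_i=-\varepsilon v+\xi_iAf$, where
\[
\xi_i''=\kappa_j\Big(1+\frac{(\xi_j')^2-(\xi_i')^2}2\Big)-\kappa_i\xi_i'\xi_j',\qquad\xi_i(0)=\xi_i'(0)=0 .
\]
The functions $\xi_i$ depend only on the sign of $q$.

Put $\zeta=(2\xi_1+\xi_2)/3$. If $q>0$, then $\xi_i'=\tanh(\kappa_i\tau)$, so $3\zeta'=2\tanh\tau-\tanh2\tau>0$ for $\tau>0$. If $q<0$, then $\zeta''(0)=-1$. In either case we can fix $\tau_1\in(0,\tau_0/(3|f|)]$ such that $\xi$ exists on $[0,\tau_1]$ and $\zeta$ has no zero in $(0,\tau_1]$. Replacing $f$ by $-f$ reverses the sign of $\beta$ and leaves $\xi$ unchanged. We may therefore assume that
\[
\beta\zeta>0\ \text{ on }(0,\tau_1],\qquad\text{and we put }b\coloneqq\beta\zeta(\tau_1).
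\]

Let $T=\tau_1/S$. For large $S$, Lemma~\ref{lem:well} applies with radius $3|f|S$ and $r=S^{-2}$. Since $\bar z_j(0)\ge e^{|q|S^2-O(1)}$, it gives a well $(\bar Y,\cO)$ of depth
\begin{equation}\label{eq:depth}
D\ge cS^{-3}e^{|q|S^2}.
\end{equation}
By continuous dependence on the vector field, uniformly in $Y\in\cO$ and $t\le T$,
\begin{equation}\label{eq:shape}
y_j(t)=\kappa_jSf+S^{-1}\big(-\varepsilon v+\xi_j(St)Af+o(1)\big).
\end{equation}

\medskip\noindent\underline{Step 3: a path of action $O(S^3)$.}
Choose $\chi\in\R$ so that the two functions
\[
g_j(\tau)\coloneqq\chi q\kappa_j-\gamma\beta\xi_j(\tau),\qquad j=1,2,
\]
agree at $\tau_1$. Since $2\kappa_1+\kappa_2=0$, their common value is $-\gamma b$. Fix $\sigma_1\in(0,\tau_1)$ such that $g_j\le-\frac78\gamma b$ on $[\tau_1-\sigma_1,\tau_1]$. Let $v_S$ be the unit vector in the direction of $v+\chi S^{-2}f$. From \eqref{eq:shape}, $v^\top Af=0$ and $v^\top A^2f=-\gamma\beta$, we get
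\[
S\,v_S^\top A\bar y_j(t)=g_j(St)+\gamma\varepsilon+o(1).
\]
Suppose that $\varepsilon\le b/4$ and that $S$ is large. Then $v_S^\top Av_S\le-\gamma/2$, and Lemma~\ref{lem:exit} applies to $v_S$ with
\[
\delta=\frac{\gamma b}{2S},\qquad\sigma=\frac{\sigma_1}S,\qquad w=1,\qquad\Lambda=6 .
\]
For every $\ell$, it gives a path ending at $\ell v_S$ with $J(\bar Y,\bar x)\le J_*\coloneqq C_1S^3$. The constant $C_1$ does not depend on $\varepsilon$.

By \eqref{eq:depth}, $mJ_*<D$ for large $S$. Let $(Y,x)$ be given by Lemma~\ref{lem:joint}. It remains to bound $x(0)$ independently of $\ell$.

\medskip\noindent\underline{Step 4: the initial point.}
Use coordinates in the basis $v,f$. By \eqref{eq:shape}, the segment $[y_1(t),y_2(t)]$ contains two points with $f$-coordinate $\pm1/S$. Their barycentric weights are $(\frac23,\frac13)+O(S^{-2})$. These points therefore have the form
\[
S^{-1}(\vartheta_\pm v\pm f),\qquad\vartheta_\pm=\beta\zeta(St)-\varepsilon+o(1).
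\]
Fix $\tau_2\in(0,\tau_1)$ with $\beta\zeta\le\varepsilon/4$ on $[0,\tau_2]$. For large $S$ we have $\vartheta_\pm\ge-2\varepsilon$ on $[0,T]$, and $\vartheta_\pm\le-\varepsilon/2$ on $[0,\tau_2/S]$. Now $\log Z_t(x)\ge x^\top Ay$ for every point $y$ of the segment. Writing $x=s_1v+s_2f$ and choosing the sign of $qs_2$, we find
\begin{equation}\label{eq:valley}
S\log Z_t(x)\ge|qs_2|-\gamma\vartheta s_1\qquad\text{for some }\vartheta\in\{\vartheta_+,\vartheta_-\}.
\end{equation}

In the strip $-S/\varepsilon\le s_1\le0$, this gives $Z_t\ge e^{-2\gamma}$ at all times. Moreover $s_1=-v^\top Ax/\gamma$, so $|\dot s_1|\le\|A\||\dot x|/\gamma$. By \eqref{eq:J} and the Cauchy--Schwarz inequality, a path that crosses the strip has action at least
\[
\frac{e^{-2\gamma}\gamma^2}{2\|A\|^2}\,\frac{(S/\varepsilon)^2}{T}=\frac{c_1S^3}{\varepsilon^2},\qquad c_1\coloneqq\frac{e^{-2\gamma}\gamma^2}{2\|A\|^2\tau_1}.
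\]
We now fix $\varepsilon\le b/4$ with $c_1/\varepsilon^2>C_1$. The path $x$ ends with $s_1>0$ and has action at most $C_1S^3$. It therefore stays in the half-plane $s_1>-S/\varepsilon$.

On this half-plane, for $t\le\tau_2/S$, inequality \eqref{eq:valley} implies
\[
S\log Z_t(x)\ge|qs_2|+\tfrac12\gamma\varepsilon|s_1|-3\gamma S\ge c_2|x|-3\gamma S
\]
with $c_2>0$. Lemma~\ref{lem:start} gives $e^{c_2|x(0)|/S}\le CS^4$. Together with \eqref{eq:shape}, this shows that all initial positions have norm at most $C_2S\log S$, for a constant $C_2\ge1$.

\medskip\noindent\underline{Step 5: conclusion.}
Fix a large $S$ and let $\ell\to\infty$. By Lemma~\ref{lem:joint} and $(*)$, some $N$-token datum in the closed ball of radius $C_2S\log S$ has $T_{\max}\le\tau_1/S$. For large $R$, the choice $S=R/(C_2\log R)$ gives $\mathcal T_N(R)\le\tau_1C_2\log R/R$.
\end{proof}

\subsection{Scalar Value Matrices}

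\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scalar}}]
We work on a line, identified with $\R$, and take $k=1$ and $m=1/(N-1)\le1$. The context action is $I(y)=\frac12\int_0^Tae^{-\lambda y^2}(1+\dot y^2)\dd t$.

\medskip\noindent\underline{Step 1: the linearized context.}
Let $\phi$ solve $\ddot\phi+\alpha\dot\phi+\lambda\phi=0$ with $\phi(0)=1$ and $\dot\phi(0)=0$. Then $\phi$ has a first zero $T_0$. Otherwise $w=-\dot\phi/\phi$ would be global, although $\dot w=\lambda-\alpha w+w^2\ge c(1+w^2)$ for large $t$. Consider
\[
Q_T(h)=\int_0^Ta(\dot h^2-\lambda h^2)\dd t,\qquad h\in H^1,\quad h(T)=0 .
\]
The function $\phi$ is the principal eigenfunction of the associated Neumann--Dirichlet problem on $[0,T_0]$. Hence $Q_{T_0}\ge0$, and $Q_T$ takes negative values for $T>T_0$.

Put $\psi(y)=\int_0^ye^{-\lambda s^2/2}\dd s$. The derivative of $e^{-\lambda y^2}+\lambda\psi(y)^2$ has the sign of $y$, so $e^{-\lambda y^2}>1-\lambda\psi(y)^2$ for $y\ne0$. For $T=T_0$ and every nonzero path with $y(T_0)=0$, it follows that
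\begin{equation}\label{eq:strict}
2\big(I(y)-I(0)\big)>Q_{T_0}(\psi\circ y)\ge0 .
\end{equation}
Let $T_1=T_0+1$ and $C_3=2a(T_1)T_1+e^\lambda(a(T_1)T_1+2)$. Fix $r\in(0,1]$ such that
\begin{equation}\label{eq:r}
\frac{e^{-\lambda}}{2r^2T_1}>C_3 .
\end{equation}

\medskip\noindent\underline{Step 2: a well whose paths cross the origin.}
Let $\cH_b=\{y\in H^1:y(T)=b\}$, and consider the minimizers of $I$ on $\cH_0\cap\{\|y\|_\infty\le r\}$. If $T\in(T_0,T_1)$ is close to $T_0$, they all have $\|y\|_\infty<r$. Otherwise take $T\downarrow T_0$ along a sequence of counterexamples, extend them by zero, and pass to a uniform limit. The limit has norm $r$, vanishes at $T_0$, and satisfies $I(y)\le I(0)$ on $[0,T_0]$. This contradicts \eqref{eq:strict}.

Fix such a $T$. The zero path is not a minimizer, because the second variation $Q_T$ takes negative values. Every minimizer solves \eqref{eq:N}, so uniqueness gives $y(0)\ne0$. The set of minimizers is uniformly compact and invariant under $y\mapsto-y$. Hence, for some $\varepsilon\in(0,r)$, the set
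\[
\cO=\{y:\|y\|_\infty<r,\ y(0)<-\varepsilon\}
\]
contains a minimizer, while $\partial\cO$ contains none.

Let $i(b)$ and $i_\partial(b)$ be the minima of $I$ on $\cH_b\cap\overline\cO$ and $\cH_b\cap\partial\cO$. We have shown that $i(0)<i_\partial(0)$. Adding the constant $b$ to a minimizer gives $\limsup_{b\to0}i(b)\le i(0)$. Compactness of sublevel sets gives $\liminf_{b\to0}i_\partial(b)\ge i_\partial(0)$. For a small $b>0$ we thus obtain a well $(\bar y,\cO)$ of some depth $D\le1$, with $\bar y(T)=b$ and $I(\bar y)\le I(0)+1$. As a local minimizer, $\bar y$ is of class $C^1$.

\medskip\noindent\underline{Step 3: the escaping token.}
Since $\bar y(T)>0$ and $A=-\lambda$, Lemma~\ref{lem:exit} with $v=1$ gives a bound $J_*$ independent of $\ell$ and of $m\le1$. Let $N$ be so large that $mJ_*<D$, and take $(y,x)$ from Lemma~\ref{lem:joint}. Then
\begin{equation}\label{eq:yH1}
\frac12\int_0^Ta\dot y^2\dd t\le e^\lambda I(y)\le e^\lambda(a(T_1)T_1+2),
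\end{equation}
and consequently $J(y,0)\le C_3$.

We claim that $x>-1/r$ throughout. If not, $x$ crosses the interval $[-1/r,0]$ and reaches $0$ at some time $t_1$. On this interval $Z_t\ge e^{-\lambda}$, so by \eqref{eq:r} the action spent on $[0,t_1]$ exceeds $C_3$. Replacing $x$ by $0$ on $[0,t_1]$ lowers $J(y,\cdot)$, contradicting minimality.

By \eqref{eq:yH1}, we have $y\le-\varepsilon/2$ on an interval $[0,t_0]$ independent of $\ell$. There, $Z_t(x)\ge e^{-2\lambda}e^{\lambda\varepsilon|x|/2}$ for all $x>-1/r$. Lemma~\ref{lem:start} bounds $x(0)$ independently of $\ell$. The theorem follows from Lemma~\ref{lem:joint} and $(*)$.
\end{proof}

\subsection{Growth with the Context Length}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:log}}]
1. Put $\varrho=\max_i|x_i|_A$ and $\mathcal U=\sum_{i,j}M_{ij}$. The diagonal terms and the Cauchy--Schwarz inequality give
\[
\varrho^2\le\log\mathcal U\le\varrho^2+2\log N .
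\]
By Lemma~\ref{lem:basic}, $\sum_iz_i|\dot x_i|\le\mathcal U$. Hence
\[
\dot{\mathcal U}=2\sum_{i,j}M_{ij}\,\dot x_i^\top Ax_j\le2\|A\|^{1/2}\varrho\,\mathcal U\le2\|A\|^{1/2}\,\mathcal U\sqrt{\log\mathcal U}.
\]
Integrating gives $\varrho(t)\le\sqrt{\log\mathcal U(0)}+\|A\|^{1/2}t$. Since $\|A\|=\lambda_{\max}(V)$, this is the asserted bound. Global existence follows from Lemma~\ref{lem:basic}.

2. We work on an eigenline with eigenvalue $\lambda>0$, identified with $\R$. The two-token solution starting at $(-1,0)$ has $\ddot y_2(0)=-\lambda/2$. After decreasing $T$, we may assume that $T\le\tau_0$ and that both tokens are negative at time $T$. The same holds for the solution $\bar Y$ starting at $(-1,\varepsilon)$, for a fixed small $\varepsilon\in(0,1)$. Choose $\delta>0$ and $\sigma,t_0\in(0,T)$ such that
\[
\lambda\bar y_1,\ \lambda\bar y_2\le-\delta\ \text{ on }[T-\sigma,T],\qquad
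\bar y_1\le-\tfrac\varepsilon2,\quad\bar y_2\ge\tfrac\varepsilon2\ \text{ on }[0,t_0].
\]
Lemma~\ref{lem:well} with radius $1$ and $r=\varepsilon/4$ gives a well $(\bar Y,\cO)$ whose depth $D$ does not depend on $N$.

Write $N=2n+\nu$ with $\nu\in\{1,2\}$. For $N\ge4$ we have $m=\nu/n\le8/N$. For large $N$, define $\ell>0$ by
\[
\sqrt\lambda\,\ell=\sqrt{\log N}-\frac{\delta}{2\sqrt\lambda}.
\]
Then $\lambda s^2+\delta s\le\log N$ on $[0,\ell]$. Lemma~\ref{lem:exit} therefore applies with $v=1$ and $\Lambda=10$, and gives a bound $J_*$ independent of $N$. For large $N$ we have $mJ_*<D$, and Lemma~\ref{lem:joint} provides a pair $(Y,x)$.

Since $Y\in\cO$, we have $Z_t(x)\ge e^{\lambda\varepsilon|x|/4}$ on $[0,t_0]$. By Lemma~\ref{lem:start}, $|x(0)|$ is bounded independently of $N$. In particular, $|x(0)|<\ell$ for large $N$. We obtain a solution of \eqref{eq:N} that starts in a fixed ball and reaches $|x|_A=\sqrt\lambda\,\ell$ by time $T$.
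\end{proof}

\section{Proofs for Section~\ref{sec:layers}}\label{app:layers}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:layers}}]
1. Write \eqref{eq:N} as a first-order system in $(\X,\bU)$. Its vector field is continuous in time and locally Lipschitz in the state. On compact sets, one step of either scheme differs from an explicit Euler step by $O(h^2)$. Fix $T'<T_{\max}$ with $T'\le T$. The local error along the solution is $o(h)$, uniformly on $[0,T']$. The discrete Gronwall inequality, applied in a compact neighborhood of the trajectory, gives uniform convergence of the iterates on $[0,T']$. If $T<T_{\max}$, take $T'=T$. Otherwise let $T'\uparrow T_{\max}$ and use Lemma~\ref{lem:basic}.

2. Let $\varrho=\max_i|x_i|$ and $w=\max_i|u_i|$. Since $|1-h\alpha|\le1$ and $P$ is stochastic, one layer gives $w^+\le w+h\|A\|\varrho$ and $\varrho^+\le\varrho+hw^+$. Hence
\[
\varrho^++w^+\le(1+h)(1+h\|A\|)(\varrho+w).
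\]
Iterating over $L$ layers proves the bound.
\end{proof}

\end{document}
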